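\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\NSR}{NS$^3$R}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\gs}{\operatorname{gsupp}}
\biboptions{numbers}

\begin{document}
\begin{frontmatter}
\title{Self-normalized nonconvex square-root regularization for group sparsity and structured smoothness: minimax rates and the critical exponent $q=2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \NSR{} estimator of Xie and Yang combines a square-root loss with $\ell_{2,q}$ penalties on groups of coefficients and on their differences. Its known oracle inequality gains nothing from smoothness, has a suboptimal rate in the sample size, and needs tuning that depends on the sparsity, the signal size and, implicitly, the noise level. We give a data-driven tuning that needs none of these quantities, and we determine how far it is possible to go by tuning. For $q=2/3$, under a compatibility condition, the estimator attains the minimax prediction rate with no extra logarithm. It adapts simultaneously to the noise level, the number of active groups and the roughness of each group. For other $q\in(0,1)$ and groups of size $T$, it attains this rate up to the factor $T^{\eta(q)}$, where $\eta(q)=\frac{2(2-3q)}{3(2-q)}$ for $q<2/3$ and $\eta(q)=\frac{3q-2}{2q}$ for $q>2/3$. This factor is sharp: in an orthogonal design there are signals for which every choice of the two tuning parameters incurs it. Thus $2/3$ is the only exponent for which \NSR{} is minimax over all the classes considered. The upper bounds allow more nonzero coefficients than observations.
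\end{abstract}
\end{frontmatter}

\section{Introduction}
In many regression problems the coefficients come in known groups. Few groups are active, and inside an active group neighbouring coefficients are close. We study such signals in the linear model
\begin{equation}\label{eq:model}
y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),
\end{equation}
where $X\in\R^{n\times p}$ is fixed, $\sigma>0$ is unknown, and the $p$ coordinates are partitioned into $J$ groups.

The square-root loss removes $\sigma$ from the tuning of norm penalties \citep{BCW,SZ,BLS,SvdG}. Xie and Yang \citep{XY} combined it with two nonconvex penalties. Their \NSR{} estimator is a global minimizer of
\begin{equation}\label{eq:nsr}
\frac{\|y-X\beta\|}{\sqrt n}+\frac{\lambda_1}{n}\sum_{j=1}^JT_j^{q/2}\|\beta_j\|^q+\frac{\lambda_2}{n}\sum_{j=1}^JT_j^{q/2}\|D_j\beta_j\|^q,\qquad 0<q<1.
\end{equation}
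Here $\beta_j\in\R^{T_j}$ is the $j$-th group and $D_j$ takes its first differences. Their main result \citep[Theorem 1]{XY} bounds the prediction and estimation errors under a $(2,q)$-group restricted compatibility condition (GRCC). The bound is the same for constant groups as for arbitrary ones. The required $\lambda_1$ depends on the number $s$ of active groups and on a bound for the signal, and that bound must be large relative to $\sigma$. With the other quantities fixed, the resulting squared prediction bound decays no faster than $n^{-q/(2-q)}$ (Remark~\ref{rmk:compare}).

For the squared loss, $\ell_q$ penalties have been analysed under lower-order restricted eigenvalue conditions in \citep{Hu,Li}. Zhang and Zhang \citep{ZZ} obtained the rate $\sigma^2s\log p/n$ for global minimizers of a class of concave criteria that includes the $\ell_q$ penalty, with tuning that depends on $\sigma$. For convex criteria, $\log p$ can be replaced adaptively by $\log(p/s)$ \citep{BLT,Der}. These results do not address smoothness within groups.

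The closest work on sparsity together with smoothness concerns additive models. Convex sparsity--smoothness penalties are studied in \citep{MGB,RWY,TZ}. The minimax rate there is the sum of a selection term and one nonparametric term for each active component \citep{RWY,AL}. Abramovich and Lahav \citep{AL} attain it adaptively in an orthogonal design by penalizing numbers of Fourier coefficients. Yao and Zhang \citep{YZ} treat general designs with a multi-resolution group Lasso whose thresholds involve $\sigma$ and $\log J$. Both methods also adapt to the order of smoothness, which we do not attempt. For a single function, the idea of penalizing an $m$-th order roughness to the power $2/(2m+1)$ appears in van de Geer \citep{vdG}. The form of the optimal rate is therefore familiar, and so is the number $2/3$. Our question is whether the two-parameter criterion \eqref{eq:nsr} can attain that rate when the groups have different, unknown roughness, and what it loses when it cannot. Our contributions are the following.
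\begin{itemize}
\item We raise the loss to the power $q$. The resulting criterion is scale equivariant, and its minimizers solve a problem of the form \eqref{eq:nsr} with data-driven tuning. We prove an oracle inequality for it. Under the GRCC of \citep{XY}, this replaces $n^{-q/(2-q)}$ by $n^{-1}$.
\item For $q=2/3$ and a well-conditioned design, a fully data-driven version has mean squared prediction error of order at most
\[
\frac{\sigma^2}{n}\Big[s\log\frac{eJ}{s}+\sum_{j=1}^J\min\Big\{T_j,\Big(\frac{\sqrt n\,T_j\|D_j\beta_j^*\|}{\sigma}\Big)^{2/3}\Big\}\Big],
\]
which is the minimax rate.
\item For every other $q\in(0,1)$ we find the worst-case loss relative to this rate, up to constants. It is a power of the group size, equal to $T^{2/9}$ for the exponent $q=1/2$ used in the experiments of \citep{XY}. The convex case $q=1$ loses at least $T^{1/2}$. To our knowledge, this characterization is new.
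\end{itemize}

Section~\ref{sec:method} defines the estimator and gives the oracle inequality. Section~\ref{sec:alg} treats parameter selection and adaptation. Section~\ref{sec:opt} contains the lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Methodology}\label{sec:method}
\subsection{The self-normalized \texorpdfstring{\NSR}{NS3R} model}
We write $\|\cdot\|$ for the Euclidean and operator norms and $X_j$ for the columns of $X$ in group $j$. We set $D_j=0$ if $T_j=1$. Let
\[
\gs(\beta)=\{j:\beta_j\ne0\},\qquad \G=\gs(\beta^*),\qquad s=|\G|\ge1,\qquad s^*=\sum_{j\in\G}T_j,
\]
and let $T_{\min}$ and $T_{\max}$ be the extreme group sizes. Put
\[
\zeta=\max_j\|X_j\|^2/n>0,\qquad \tau=\sigma/\sqrt{n\zeta}.
\]
Thus $\tau$ is the noise level on the scale of the coefficients. Fix $\gamma>1$ and let $\bar\gamma=(\gamma+1)/(\gamma-1)$. Unless stated otherwise, $0<q<1$, and the positive constants $c$, $C$ and those hidden in $\lesssim$ depend only on $q$ and $\gamma$.

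For weights $u_j>0$ and $v_j\ge0$, define
\[
\Omega(\beta)=\sum_{j=1}^J\big(u_j\|\beta_j\|^q+v_j\|D_j\beta_j\|^q\big).
\]
The loss in \eqref{eq:nsr} is homogeneous of degree one and the penalty of degree $q$. If $y$ is multiplied by $t>0$, the tuning parameters must be multiplied by $t^{1-q}$ to give the same problem. To remove this mismatch we use
\begin{equation}\label{eq:self}
\hat\beta\in\arg\min_{\beta\in\R^p}\Big\{\Big(\frac{\|y-X\beta\|}{\sqrt n}\Big)^q+\frac{a(n\zeta)^{q/2}}{n}\,\Omega(\beta)\Big\},\qquad a=1200\bar\gamma.
\end{equation}
A minimizer exists because the criterion is continuous and coercive. We have not tried to optimize numerical constants. Let $\hat\sigma=\|y-X\hat\beta\|/\sqrt n$.

\begin{pro}\label{pro:self}
Replacing $y$ by $ty$, $t>0$, multiplies the solution set of \eqref{eq:self} by $t$. If $\hat\sigma>0$ and $\hat\lambda=(a/q)(n\zeta)^{q/2}\hat\sigma^{1-q}$, then $\hat\beta$ is a global minimizer of both
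\[
\frac{\|y-X\beta\|}{\sqrt n}+\frac{\hat\lambda}{n}\Omega(\beta)\qquad\text{and}\qquad\|y-X\beta\|^2+2\hat\sigma\hat\lambda\,\Omega(\beta).
\]
\end{pro}

So if $u_j$ and $v_j$ are proportional to $T_j^{q/2}$, then $\hat\beta$ is an \NSR{} estimator whose tuning parameters are chosen by the data.

For an integer $K\ge1$, the \emph{canonical weights of level $K$} are
\begin{equation}\label{eq:canon}
u_j=K^{1-q/2},\qquad v_j=\mu_jT_j^q,\qquad
\mu_j=\begin{cases}T_j^{1-3q/2},&q\le2/3,\\K^{1-3q/2},&q>2/3.\end{cases}
\end{equation}
At $q=2/3$ they reduce to $u_j=K^{2/3}$ and $v_j=T_j^{2/3}$. For equal group sizes they give a penalty of exactly the form in \eqref{eq:nsr}; for unequal sizes they weight the groups differently. We call weights \emph{$K$-admissible} if $u_j\ge K^{1-q/2}$ for all $j$, and $v_j\ge\mu_jT_j^q$ whenever $T_j>K$.

\subsection{Theoretical properties}
The design condition uses two sets of groups: a set $S$ of active groups and a subset $R$ of rough ones.

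\begin{definition}[Compatibility]\label{def:comp}
For $R\subseteq S\subseteq\{1,\dots,J\}$, let
\[
\Omega_{S,R}(\Delta)=\sum_{j\in S}u_j\|\Delta_j\|^q+\sum_{j\in R}v_j\|D_j\Delta_j\|^q,\qquad\Omega^c_{S,R}=\Omega-\Omega_{S,R},
\]
and $\Delta_\gamma(S,R)=\{\Delta:\Omega^c_{S,R}(\Delta)\le\gamma\,\Omega_{S,R}(\Delta)\}$. Let $\Gamma(S,R)$ be the smallest $\Gamma\ge0$ such that
\[
\Omega_{S,R}(\Delta)\le\Gamma^{1-q/2}\big(\|X\Delta\|/\sqrt{n\zeta}\big)^q\qquad\text{for all }\Delta\in\Delta_\gamma(S,R),
\]
with $\Gamma(S,R)=\infty$ if there is none. For $\phi\ge1$, we say that $X$ is \emph{$\phi$-compatible at $(S,R)$} if
\[
\Gamma(S,R)\le\phi\,W(S,R),\qquad\text{where}\quad W(S,R)=\sum_{j\in S}u_j^{2/(2-q)}+\sum_{j\in R}v_j^{2/(2-q)}.
\]
\end{definition}

The quantity $\Gamma$ is an analogue of the effective sparsity in \citep{SvdG}. In this notation, the $(2,q)$-GRCC of \citep{XY} with parameters $(\alpha,\kappa,\gamma)$ states that
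\begin{equation}\label{eq:grcc}
\sum_{j\in\G}\sqrt{T_j}\|\Delta_j\|\le\frac{\sqrt{s^*}\|X\Delta\|}{\sqrt n\kappa}\qquad\text{for all }\Delta\in\Delta_\gamma(\G,\G),
\end{equation}
where the cone is formed with $u_j=\alpha T_j^{q/2}$ and $v_j=(1-\alpha)T_j^{q/2}$. (Display (6) of \citep{XY} prints squared norms in the cone. We use $q$-th powers, as do Proposition 1 and the proof of Theorem 1 there.)

\begin{pro}\label{pro:comp}
Put $\phi_\kappa=9\,(1\vee\zeta/\kappa^2)^{q/(2-q)}$.
\begin{enumerate}
\item[(i)] If $\|X\Delta\|^2\ge n\kappa^2\sum_{j\in S}\|\Delta_j\|^2$ on $\Delta_\gamma(S,R)$, then $X$ is $\phi_\kappa$-compatible at $(S,R)$.
\item[(ii)] Let $u_j=uT_j^{q/2}$ and $v_j=vT_j^{q/2}$, and assume \eqref{eq:grcc} with $\alpha=u/(u+v)$. For $R\in\{\emptyset,\G\}$,
\[
\Gamma(\G,R)^{1-q/2}\le\big(u+2v\mathbf 1\{R=\G\}\big)\,s^{1-q}(s^*\zeta/\kappa^2)^{q/2}.
\]
If the groups have equal size, $X$ is $\phi_\kappa$-compatible at both pairs.
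\item[(iii)] Let $X$ have independent $\mathcal N(0,1)$ entries, and let the weights be $K$-admissible. With probability at least $1-e^{-n/200}$, the hypothesis of (i) holds with $\kappa=1/2$ for all pairs such that $W(S,R)+Je^{-K}\le cn$.
\end{enumerate}
\end{pro}

\begin{thm}[Oracle inequality]\label{thm:oracle}
Let the weights be $K$-admissible. Fix $\beta\in\R^p$, sets $R\subseteq S$ and $x\ge1$, and put
\[
\cE=\frac{\|X(\beta-\beta^*)\|^2}{\sigma^2}+\Gamma(S,R)+\Omega^c_{S,R}(\beta/\tau)+Je^{-K}+x.
\]
If $\cE\le cn$, then with probability at least $1-3e^{-x}$ every solution of \eqref{eq:self} satisfies $\sigma/2\le\hat\sigma\le3^{1/q}\sigma$ and
\begin{equation}\label{eq:oracle}
\frac{\|X(\hat\beta-\beta^*)\|^2}{\sigma^2}+\Omega\Big(\frac{\hat\beta-\beta}{\tau}\Big)+K\,\big|\gs(\hat\beta)\setminus\gs(\beta)\big|\le C\cE.
\end{equation}
\end{thm}

Since $\Gamma(\emptyset,\emptyset)=0$, the choice $S=R=\emptyset$ gives a bound for every design. Another choice gives a direct comparison with \citep{XY}, with the same penalty and the same design condition.

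\begin{cor}\label{cor:grcc}
Assume \eqref{eq:grcc} for some $\alpha\in(0,1]$. Take
\[
K=T_{\max}+\lceil\log J\rceil,\qquad u_j=K^{1-q/2}(T_j/T_{\min})^{q/2},\qquad v_j=\tfrac{1-\alpha}{\alpha}u_j,
\]
and put $\phi_0=\{1\vee\zeta s^*/(\kappa^2sT_{\min})\}^{q/(2-q)}$. If $\phi_0sK\le cn$, then with probability at least $1-3e^{-sK}$ the estimator $\hat\beta$ is a global minimizer of \eqref{eq:nsr} with $\lambda_1/(\lambda_1+\lambda_2)=\alpha$, and
\[
\frac{\|X(\hat\beta-\beta^*)\|^2}{n}\lesssim\phi_0\frac{\sigma^2sK}{n},\qquad
\sum_{j=1}^JT_j^{q/2}\|\hat\beta_j-\beta_j^*\|^q\lesssim\phi_0\,s\Big(\frac{\sigma^2KT_{\min}}{n\zeta}\Big)^{q/2}.
\]
Here the constants also depend on $\alpha$.
\end{cor}

\begin{rmk}\label{rmk:compare}
Let all groups have size $T\le n/2$, and fix the confidence level. Theorem 1 of \citep{XY} requires $\lambda_1\gtrsim\sqrt{n\zeta K}\,T^{-q/2}(s^{1/q}\rho)^{1-q}$, where $\rho$ bounds the signal. It also assumes the hypotheses of Lemma A.4 there, which force $\zeta s^{2/q}\rho^2\gtrsim\sigma^2n/K$. Hence $\lambda_1\gtrsim\sigma^{1-q}n^{1-q/2}(\zeta K/T)^{q/2}$, and the square of its prediction bound is at least of order
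\[
(\zeta/\kappa^2)^{q/(2-q)}\,\sigma^2s\,(K/n)^{q/(2-q)}.
\]
Corollary~\ref{cor:grcc} raises the exponent of $K/n$ from $q/(2-q)$ to $1$. Its tuning involves none of $\sigma$, $s$ and $\rho$, and the signal may be arbitrarily large.
\end{rmk}

\section{Algorithm and adaptivity analysis}\label{sec:alg}
\subsection{Parameter selection}
Corollary~\ref{cor:grcc} still charges the full dimension of each active group. To gain from smoothness we use the canonical weights and select their level. Let $\ell(m)=m\log(eJ/m)$, with $\ell(0)=0$, and define the complexity of $\theta\in\R^p$ by
\begin{equation}\label{eq:complexity}
\cC(\theta)=\ell\big(|\gs(\theta)|\big)+\sum_{j=1}^J\min\big\{T_j,\,(T_j\|D_j\theta_j\|)^{2/3}\big\}.
\end{equation}
We write $\cC^*=\cC(\beta^*/\tau)$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} Selection of the level
\smallskip\hrule
\begin{enumerate}
\item For $K=1,\dots,n$, let $\hat\beta^{(K)}$ solve \eqref{eq:self} with the weights \eqref{eq:canon}.
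\item With $B=6000$ and $\inf\emptyset=\infty$, evaluate for each candidate
\[
\mathrm{IC}(\beta)=\inf\Big\{t>0:\ \frac{\|y-X\beta\|^2}{t^2}+B\,\cC\Big(\frac{\sqrt{n\zeta}\,\beta}{t}\Big)\le n\Big\}.
\]
\item Return a candidate $\tilde\beta$ with the smallest value of $\mathrm{IC}$.
\end{enumerate}
\hrule\medskip

The criterion is the smallest noise level at which residual and complexity together cost at most $n$. It is in the spirit of estimator selection with unknown variance \citep{BGH}, and needs neither a pilot estimate nor refitting.

\subsection{Adaptive error bounds}
Write $T=T_{\max}$ and define
\begin{equation}\label{eq:eta}
\eta(q)=\begin{cases}\dfrac{2(2-3q)}{3(2-q)},&0<q\le2/3,\\[2ex]\dfrac{3q-2}{2q},&2/3<q\le1,\end{cases}
\qquad
K_*=\begin{cases}\lceil\log(eJ/s)\rceil,&q\le2/3,\\[1ex]\lceil\log(eJ/s)\vee T^{\eta(q)}\rceil,&q>2/3.\end{cases}
\end{equation}
Let $R_*=\{j:\|D_j\beta^*_j\|>\tau\sqrt{T_j}\}$. These are the groups whose typical increment exceeds the noise level. Neither $K_*$ nor $R_*$ is used by the algorithm.

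\begin{thm}[Adaptation to sparsity, smoothness and noise]\label{thm:adapt}
Let $x\ge1$, and understand compatibility with respect to the canonical weights of level $K_*$. Consider either of the following cases.
\begin{enumerate}
\item[(i)] $X$ is $\phi$-compatible at $(\G,R_*)$, and $\cM=\phi\,T^{\eta(q)}\,\cC^*+x$.
\item[(ii)] $q=2/3$, all groups have size $T$, condition \eqref{eq:grcc} holds with $\alpha=K_*^{2/3}/(K_*^{2/3}+T^{2/3})$, and
\[
\cM=\phi_\kappa\Big[\ell(s)+\min\Big\{s^*,\ \sum_{j\in\G}\big(T\|D_j\beta_j^*\|/\tau\big)^{2/3}\Big\}\Big]+x.
\]
\end{enumerate}
If $\cM\le cn$, then with probability at least $1-4e^{-x}$ we have $y\ne X\tilde\beta$ and
\begin{equation}\label{eq:adapt}
\frac{\|X(\tilde\beta-\beta^*)\|^2}{\sigma^2}+\cC(\tilde\beta/\tau)\le C\cM.
\end{equation}
\end{thm}

\begin{rmk}
(i) Since $\eta(2/3)=0$, the mean squared prediction error at $q=2/3$ is $O(\sigma^2(\phi\,\cC^*+x)/n)$. A constant active group contributes only $\log(eJ/s)$ to $\cC^*$, whatever its size. For equal group sizes, Proposition~\ref{pro:self} shows that $\tilde\beta$ is a global minimizer of \eqref{eq:nsr} for a data-driven pair $(\lambda_1,\lambda_2)$.

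(ii) Case (ii) uses only the GRCC. Its rate is $\cC^*$ when $R_*$ is empty or equal to $\G$. For a mixture of rough and smooth groups we obtain the rate $\cC^*$ under the condition of case (i), for which Proposition~\ref{pro:comp}(i) suffices.

(iii) The GRCC forces the active columns to be independent, so that $s^*\le n$. Case (i) does not. For example, let $X$ be standard Gaussian with groups of size $T\le n$, so that $\zeta=O(1)$ with high probability when $\log J\le cn$. Let $\sigma=1$ and $q=2/3$, and let the active groups be $\beta^*_{j,k}=T^{-1/2}f_j(k/T)$ with $1$-Lipschitz functions $f_j$. Proposition~\ref{pro:comp}(iii) and Theorem~\ref{thm:adapt} give the rate $sn^{-2/3}+s\log(eJ/s)/n$ whenever this quantity is small. This includes $T=n$, where $s^*=sn$.
\end{rmk}

\section{Optimality}\label{sec:opt}
In this section all groups have size $T$.

\subsection{Minimax lower bound}
For $1\le s\le J$ and $r\in[0,\infty]^s$, let $\Theta(r)$ consist of the vectors $\beta$ for which there are distinct $j_1,\dots,j_s$ with $\gs(\beta)\subseteq\{j_1,\dots,j_s\}$ and $\|D_{j_i}\beta_{j_i}\|\le r_i$ for all $i$. Every such vector satisfies
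\[
\cC(\beta/\tau)\le\cC_r:=\ell(s)+\sum_{i=1}^s\min\{T,(Tr_i/\tau)^{2/3}\}.
\]
The next result is the counterpart for our model of the lower bounds in \citep{RWY,AL}.

\begin{thm}[Minimax lower bound]\label{thm:minimax}
Suppose $\|X\Delta\|\ge\kappa\sqrt n\|\Delta\|$ whenever $|\gs(\Delta)|\le2s$. For an absolute constant $c>0$ and every estimator $\bar\beta$,
\[
\sup_{\beta^*\in\Theta(r)}\mathbb P\Big(\frac{\|X(\bar\beta-\beta^*)\|^2}{\sigma^2}\ge c\,\frac{\kappa^2}{\zeta}\,\cC_r\Big)\ge\frac1{16}.
\]
\end{thm}

\subsection{Choice of \texorpdfstring{$q$}{q}}
No other tuning rule can remove the factor $T^{\eta(q)}$ from Theorem~\ref{thm:adapt}.

\begin{thm}[The cost of $q\ne2/3$]\label{thm:q}
Let $q\in(0,1]\setminus\{2/3\}$. There are constants $c_q>0$ and $T_0(q)$ with the following property. Let $J=T\ge T_0(q)$, $n>p=T^2$, $X^\top X=nI_p$ and $\sigma>0$. Then there is $\beta^*\ne0$ such that, with probability at least $1-4e^{-T/8}$,
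\[
\frac{\|X(\hat\beta-\beta^*)\|^2}{\sigma^2}\ge c_q\,T^{\eta(q)}\,\cC^*
\]
simultaneously for all $\lambda_1,\lambda_2\ge0$ and all global minimizers $\hat\beta$ of \eqref{eq:nsr}.
\end{thm}

\begin{rmk}
The bound applies even to tuning that knows $\beta^*$, $\sigma$ and $\varepsilon$. The design is $9$-compatible at every pair, and the signals in the proof satisfy $T^{\eta(q)}\cC^*\lesssim T^{3/2}=o(n)$. So Theorem~\ref{thm:adapt} applies to these examples and is sharp on them for $q<1$. On the same examples, $q=2/3$ achieves $O(\cC^*)$.

The two sides of $2/3$ fail for different reasons. Below $2/3$, a penalty strong enough to prevent fitting all the noise in a group also destroys a smooth signal. Above $2/3$, a penalty weak enough to preserve one rough group undersmooths the constant ones. The preference for $q=1/2$ in \citep{XY} came from constant groups of size $10$, and does not conflict with this result.
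\end{rmk}

\section{Conclusions and future works}\label{sec:concl}
Matching the homogeneity of the loss to that of the penalty lets \NSR{} be tuned without knowledge of the noise or the signal. With $q=2/3$ it then attains the minimax rate for group sparsity and smoothness. With any other $q\in(0,1)$ it loses a factor of order $T^{\eta(q)}$ in the worst case.

Like Theorem 1 of \citep{XY}, our results concern global minimizers. We do not claim that these can be computed in polynomial time, or that the bounds hold for the stationary points found by reweighted least squares. Our constants $a$ and $B$ are also conservative. Guarantees for computable local solutions and a practical calibration of the constants are left open.

\appendix
\renewcommand{\thelem}{A.\arabic{lem}}
\section{Preliminary Definitions and Supporting Lemmas}
\subsection{Normalization and standard facts}
We work in noise units:
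\[
A=X/\sqrt{n\zeta},\qquad \theta=\beta/\tau,\qquad z=\varepsilon/\sigma,\qquad Y=y/\sigma=A\theta^*+z.
\]
Then $\|A_j\|\le1$ and $\|A(\theta-\theta^*)\|=\|X(\beta-\beta^*)\|/\sigma$. After division by $\sigma^q$, criterion \eqref{eq:self} becomes $(\|Y-A\theta\|/\sqrt n)^q+(a/n)\Omega(\theta)$.

For $w\in\R^{T_j}$ put $\cI(w)=T_j\|D_jw\|$. The path Laplacian $D_j^\top D_j$ has an orthonormal cosine eigenbasis $\be_0,\dots,\be_{T_j-1}$, with $\be_0$ constant and eigenvalues $4\sin^2(\pi k/(2T_j))$. Hence
\begin{equation}\label{eq:cos}
\cI(w)^2=\sum_kd_k^2\langle w,\be_k\rangle^2,\qquad 2k\le d_k\le\min(\pi k,2T_j).
\end{equation}

We use two published inequalities. By Laurent and Massart \citep[Lemma 1]{LM}, for $x>0$,
\begin{equation}\label{eq:lm}
\mathbb P\big(-2\sqrt{dx}\le\chi_d^2-d\le2\sqrt{dx}+2x\big)\ge1-2e^{-x}.
\end{equation}
Gordon's theorem \citep{Gor} concerns a standard Gaussian $n\times p$ matrix $X$ and a closed subset $\mathcal T$ of the unit sphere. With $g\sim\mathcal N(0,I_p)$ and $t>0$, it states that
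\begin{equation}\label{eq:gordon}
\mathbb P\Big(\min_{\Delta\in\mathcal T}\|X\Delta\|\ge\frac{n}{\sqrt{n+1}}-\mathbb E\max_{\Delta\in\mathcal T}\langle g,\Delta\rangle-t\Big)\ge1-e^{-t^2/2}.
\end{equation}

\subsection{Supporting preliminary lemmas}
The first lemma plays the role of null consistency in \citep{ZZ}, and needs no condition on correlations between groups. Its proof combines dyadic frequency blocks, as in \citep{YZ}, a union bound over models \citep{BM}, and Maurey's randomization \citep{Pis}. Define
\[
\Psi_K(\Delta)=\sum_{j=1}^J\Big[\min\{K,\sqrt K\|\Delta_j\|\}+\mathbf 1\{T_j>K\}\min\Big\{T_j,\ \cI(\Delta_j)^{2/3},\ \frac{\cI(\Delta_j)}{\sqrt K}\Big\}\Big].
\]

\begin{lem}\label{lem:noise}
Let $A$ be any matrix with $\|A_j\|\le1$ for all $j$, and let $z$ be standard Gaussian. For each integer $K\ge1$ and $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:noise}
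2|\langle z,A\Delta\rangle|\le\tfrac14\|A\Delta\|^2+150\big(\Psi_K(\Delta)+Je^{-K}+x\big)\qquad\text{for all }\Delta\in\R^p.
\end{equation}
Moreover, $\Psi_K\le\Omega$ for $K$-admissible weights.
\end{lem}
\begin{proof}
Split the frequencies of group $j$ into the block $(j,0)=\{k<K\}$ and the blocks $(j,l)=\{2^{l-1}K\le k<2^lK\}$, $l\ge1$. Discard empty blocks. Give block $b=(j,l)$ the cost $c_b=2^lK$, which is at least its dimension. For a set $M$ of blocks, let $c(M)=\sum_{b\in M}c_b$, and let $P_M$ be the orthogonal projection onto the image under $A$ of their span.

Since $\mathbb E\exp(\|P_Mz\|^2/4)=2^{\operatorname{rank}(P_M)/2}\le e^{c(M)/2}$, Markov's inequality gives
\[
\mathbb P\big(\|P_Mz\|^2>6c(M)+4t\big)\le e^{-c(M)-t}.
\]
Also $2^lK\ge K+l$, so $\sum_Me^{-c(M)}=\prod_b(1+e^{-c_b})\le\exp(2Je^{-K})$. Take $t=2Je^{-K}+x$. With probability at least $1-e^{-x}$, every $M$ and every $w$ in the range of $P_M$ satisfy
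\begin{equation}\label{eq:models}
2\langle z,w\rangle\le\tfrac14\|w\|^2+4\|P_Mz\|^2\le\tfrac14\|w\|^2+24c(M)+16t.
\end{equation}

Fix such a $z$ and any $\Delta$, with block decomposition $\Delta=\sum_b\Delta_b$. Include each block in a random set $M$ independently, with probability $p_b=\min(1,\|\Delta_b\|/\sqrt{c_b})$. Put $w=\sum_{b\in M}A\Delta_b/p_b$. Then $\mathbb Ew=A\Delta$, and independence gives
\[
\mathbb E\|w\|^2-\|A\Delta\|^2\le\sum_{b:\,0<p_b<1}\frac{\|\Delta_b\|^2}{p_b}\le\sum_bp_bc_b=\mathbb Ec(M).
\]
Averaging \eqref{eq:models} over $M$ yields
\begin{equation}\label{eq:maurey}
2\langle z,A\Delta\rangle\le\tfrac14\|A\Delta\|^2+25\sum_b\min\{c_b,\sqrt{c_b}\|\Delta_b\|\}+16t.
\end{equation}

Fix $j$ and write $\cI=\cI(\Delta_j)$. Block $(j,0)$ contributes at most $\min\{K,\sqrt K\|\Delta_j\|\}$ to the sum. Blocks with $l\ge1$ exist only if $T_j>K$. They have $c_b<2T_j$, and $\|\Delta_b\|\le\cI/c_b$ by \eqref{eq:cos}. Their total contribution is thus at most $\sum_{l\ge1}\min\{c_b,\cI/\sqrt{c_b}\}$. Summing the first terms of the minima bounds this by $4T_j$. Summing the second terms bounds it by $3\cI/\sqrt K$. Using the first term when $c_b\le\cI^{2/3}$ and the second otherwise bounds it by $(2+4)\cI^{2/3}$. The sum in \eqref{eq:maurey} is therefore at most $6\Psi_K(\Delta)$. Applying this to $\pm\Delta$ proves \eqref{eq:noise}.

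Finally, a minimum is at most any weighted geometric mean. So $\min\{K,\sqrt K\|\Delta_j\|\}\le K^{1-q/2}\|\Delta_j\|^q$, and
\begin{equation}\label{eq:interp}
\begin{aligned}
\min\{T_j,\cI^{2/3}\}&\le T_j^{1-3q/2}\cI^q&&(q\le2/3),\\
\min\{\cI^{2/3},\cI/\sqrt K\}&\le(\cI^{2/3})^{3-3q}(\cI/\sqrt K)^{3q-2}=K^{1-3q/2}\cI^q&&(q>2/3).
\end{aligned}
\end{equation}
Hence $\Psi_K\le\Omega$.
\end{proof}

\begin{lem}\label{lem:uniform}
We have $\cC(\theta-\theta')\le\cC(\theta)+\cC(\theta')$. With probability at least $1-e^{-x}$,
\[
2|\langle z,A\Delta\rangle|\le\tfrac14\|A\Delta\|^2+750\big(\cC(\Delta)+x\big)\qquad\text{for all }\Delta\in\R^p.
\]
\end{lem}
\begin{proof}
The function $\ell$ increases on $[0,J]$, and $\ell(m)/m$ decreases. So $\ell(|S\cup S'|)\le\ell(|S|)+\ell(|S'|)$. The map $t\mapsto\min(T_j,t^{2/3})$ is nondecreasing and subadditive. This proves the first claim.

For the second, apply Lemma~\ref{lem:noise} for every $K\ge1$ with $x+K$ in place of $x$. The total failure probability is at most $e^{-x}$. Given $\Delta$ with $m\ge1$ nonzero groups, choose $K=\lceil\log(eJ/m)\rceil$. Then $K\le mK\le2\ell(m)$ and $Je^{-K}\le\ell(m)$, so $\Psi_K(\Delta)+Je^{-K}+K\le5\cC(\Delta)$.
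\end{proof}

The last lemma is a version of the known lower bounds on nonzero entries of $\ell_q$ solutions \citep{CXY}.

\begin{lem}\label{lem:ray}
Let $P\ge0$ satisfy $P(tw)=t^qP(w)$ for $t\ge0$, where $0<q\le1$. Let $H$ be a matrix, and let $w$ be a global minimizer of $\|f-Hw\|^2+P(w)$. Then
\[
qP(w)=2\langle f-Hw,Hw\rangle,\qquad(1-q)P(w)\le\|Hw\|^2.
\]
\end{lem}
\begin{proof}
The function $g(t)=\|f-tHw\|^2+t^qP(w)$ is minimized over $t\ge0$ at $t=1$. The identity is $g'(1)=0$. It gives $0\le g(0)-g(1)=\|Hw\|^2+qP(w)-P(w)$.
\end{proof}

\section{Technical Proofs of Main Results}
\begin{proof}[\textbf{Proof of Proposition~\ref{pro:self}}]
The criterion is jointly homogeneous of degree $q$ in $(y,\beta)$, which gives equivariance. Put $\varrho=\|y-X\beta\|/\sqrt n$. We have
\begin{equation}\label{eq:tangent}
\varrho^q\le\hat\sigma^q+q\hat\sigma^{q-1}(\varrho-\hat\sigma),\qquad\varrho\le\frac{\varrho^2+\hat\sigma^2}{2\hat\sigma},
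\end{equation}
with equality at $\hat\beta$. A global minimizer of a function also minimizes every majorant that agrees with the function at that point. Apply this to the two inequalities in turn.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pro:comp}}]
(i) H\"older's inequality and $\|D_j\|\le2$ give
\begin{equation}\label{eq:holder}
\Omega_{S,R}(\Delta)\le3\,W(S,R)^{1-q/2}\Big(\sum_{j\in S}\|\Delta_j\|^2\Big)^{q/2}.
\end{equation}
On the cone, the last sum is at most $(\zeta/\kappa^2)\|A\Delta\|^2$. Since $3^{2/(2-q)}\le9$, the claim follows.

(ii) Put $v'=v\mathbf 1\{R=\G\}$. As $\Delta_\gamma(\G,\emptyset)\subseteq\Delta_\gamma(\G,\G)$, condition \eqref{eq:grcc} applies on both cones. There,
\[
\Omega_{\G,R}(\Delta)\le(u+2v')s^{1-q}\Big(\sum_{j\in\G}\sqrt{T_j}\|\Delta_j\|\Big)^q\le(u+2v')s^{1-q}(s^*\zeta/\kappa^2)^{q/2}\|A\Delta\|^q.
\]
For equal sizes, use $s^*=sT$ and $W(\G,R)^{1-q/2}\ge s^{1-q/2}T^{q/2}\max(u,v')$.

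(iii) Let $N=cn$. We may assume that some pair with $S\ne\emptyset$ qualifies, so that $N\ge1$ and $Je^{-K}\le N$. By \eqref{eq:holder}, the unit vectors of all the cones in question lie in
\[
\mathcal T=\{\Delta:\|\Delta\|=1,\ \Omega(\Delta)\le3(1+\gamma)N^{1-q/2}\}.
\]
Apply Lemma~\ref{lem:noise}, with the matrix $I_p$, to the vectors $\sqrt N\Delta$. For each $x>0$, with probability at least $1-e^{-x}$,
\[
2\sqrt N\max_{\Delta\in\mathcal T}\langle g,\Delta\rangle\le N/4+150\big(3(1+\gamma)N+N+x\big).
\]
Integrating the tail gives $\mathbb E\max_{\mathcal T}\langle g,\Delta\rangle\le C\sqrt N\le\sqrt n/10$ for small $c$. Now \eqref{eq:gordon} with $t=\sqrt n/10$ gives $\min_{\mathcal T}\|X\Delta\|\ge\sqrt{n/2}-\sqrt n/5\ge\sqrt n/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:oracle}}]
Let $\mathscr A=\{7/8\le\|z\|/\sqrt n\le9/8\}$. For small $c$, \eqref{eq:lm} and $x\le cn$ give $\mathbb P(\mathscr A)\ge1-2e^{-x}$. We work on the intersection of $\mathscr A$ with the event \eqref{eq:noise}. Put
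\[
\Delta=\hat\theta-\theta,\qquad z'=Y-A\theta=z+A(\theta^*-\theta),\qquad\varrho_0=\|z'\|/\sqrt n,\qquad\hat\varrho=\hat\sigma/\sigma.
\]
Since $\|z'-z\|^2\le\cE$, we have $3/4\le\varrho_0\le5/4$ for small $c$. Adding $2\langle z'-z,A\Delta\rangle\le\frac14\|A\Delta\|^2+4\|z'-z\|^2$ to \eqref{eq:noise} gives
\begin{equation}\label{eq:N}
2\langle z',A\Delta\rangle\le\tfrac12\|A\Delta\|^2+150\,\Omega(\Delta)+150\,\cE.
\end{equation}

\emph{Step 1: the penalty.} Each term of $\Omega$ is the $q$-th power of a seminorm, and so is subadditive. Hence
\[
\Omega(\hat\theta)-\Omega(\theta)\ge\Omega^c_{S,R}(\Delta)-\Omega_{S,R}(\Delta)-2\Omega^c_{S,R}(\theta).
\]
If $\Delta\notin\Delta_\gamma(S,R)$, then $\Omega^c_{S,R}(\Delta)-\Omega_{S,R}(\Delta)\ge\Omega(\Delta)/\bar\gamma$. Otherwise this difference, which equals $\Omega(\Delta)-2\Omega_{S,R}(\Delta)$, is at least $\Omega(\Delta)-2\Gamma(S,R)^{1-q/2}\|A\Delta\|^q$. In both cases,
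\begin{equation}\label{eq:P}
\Omega(\hat\theta)-\Omega(\theta)\ge\Omega(\Delta)/\bar\gamma-2\cE^{1-q/2}\|A\Delta\|^q-2\cE.
\end{equation}

\emph{Step 2: the residual has the size of the noise.} Optimality gives $\hat\varrho^q+(a/n)\{\Omega(\hat\theta)-\Omega(\theta)\}\le\varrho_0^q$. Also $(\|A\Delta\|/\sqrt n)^q\le\hat\varrho^q+\varrho_0^q$. Take $c$ so small that $2ac^{1-q/2}\le1/4$. Then \eqref{eq:P} implies
\[
\hat\varrho^q+\frac{a}{n\bar\gamma}\Omega(\Delta)\le\varrho_0^q+\tfrac14(\hat\varrho^q+\varrho_0^q)+\tfrac14.
\]
As $\varrho_0^q\le5/4$, we obtain $\frac34\hat\varrho^q+1200\,\Omega(\Delta)/n\le2$. Thus $\hat\varrho^q\le3$ and $\Omega(\Delta)\le n/600$. By \eqref{eq:N}, provided $150c\le1/16$,
\[
n\hat\varrho^2=\|z'\|^2-2\langle z',A\Delta\rangle+\|A\Delta\|^2\ge\frac{9n}{16}-\frac n4-\frac n{16}=\frac n4.
\]
This proves the bounds on $\hat\sigma$.

\emph{Step 3: the error.} By Proposition~\ref{pro:self}, $\hat\theta$ minimizes $\|Y-A\,\cdot\,\|^2+\nu\Omega(\cdot)$ with $\nu=(2a/q)\hat\varrho^{2-q}$. Step 2 shows that $600\bar\gamma\le\nu\le C$. Comparison with $\theta$ gives
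\[
\|A\Delta\|^2\le2\langle z',A\Delta\rangle-\nu\{\Omega(\hat\theta)-\Omega(\theta)\}.
\]
Inserting \eqref{eq:N} and \eqref{eq:P} and using Young's inequality,
\[
\tfrac12\|A\Delta\|^2+450\,\Omega(\Delta)\le C\cE+C\cE^{1-q/2}\|A\Delta\|^q\le\tfrac14\|A\Delta\|^2+C'\cE.
\]
Since $\|A(\hat\theta-\theta^*)\|^2\le2\|A\Delta\|^2+2\cE$, this bounds the first two terms of \eqref{eq:oracle}.

\emph{Step 4: the support.} Suppose $\hat\theta_j\ne0$. Apply Lemma~\ref{lem:ray} to the quadratic criterion of Step 3, with the other groups fixed. It gives $(1-q)\nu u_j\|\hat\theta_j\|^q\le\|\hat\theta_j\|^2$. Hence $\|\hat\theta_j\|^{2-q}\ge(1-q)K^{1-q/2}$, and so $u_j\|\hat\theta_j\|^q\ge(1-q)K$. If also $\theta_j=0$, the left side is a term of $\Omega(\Delta)$. Therefore $(1-q)K|\gs(\hat\theta)\setminus\gs(\theta)|\le\Omega(\Delta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:grcc}}]
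The weights are $K$-admissible because $K\ge T_{\max}$. Take $\beta=\beta^*$, $S=R=\G$ and $x=sK$. Then $\Omega^c_{\G,\G}(\theta^*)=0$ and $Je^{-K}\le1$. Proposition~\ref{pro:comp}(ii) gives $\Gamma(\G,\G)\le(2/\alpha)^{2/(2-q)}\phi_0sK$. Now apply Theorem~\ref{thm:oracle} and Proposition~\ref{pro:self}, noting that
\[
\Omega(\hat\theta-\theta^*)\ge K^{1-q/2}T_{\min}^{-q/2}\tau^{-q}\sum_jT_j^{q/2}\|\hat\beta_j-\beta_j^*\|^q.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:adapt}}]
Write $K=K_*$, $\eta=\eta(q)$ and $\cI_j=\cI(\theta_j^*)$. We have $Je^{-K}\le s$ and $sK\le2T^\eta\ell(s)\le2\cM$, so $K\le n$ for small $c$. In both cases $\cC^*+x\le\cM$.

\emph{Step 1: a comparison vector.} We find $R\subseteq\G$ and a deterministic $\theta$ with $\gs(\theta)\subseteq\G$ such that
\begin{equation}\label{eq:goal}
\|A(\theta-\theta^*)\|^2+\Gamma(\G,R)+\Omega^c_{\G,R}(\theta)+\sum_{j\in R}T_j\lesssim\cM.
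\end{equation}
For such a vector, $\Omega^c_{\G,R}(\theta)=\sum_{j\notin R}\mu_j\cI(\theta_j)^q$.

In case (ii), take $\theta=\theta^*$. For $R=\emptyset$ we have $W=sK$ and $\Omega^c_{\G,R}(\theta)=\sum_j\cI_j^{2/3}$. For $R=\G$ we have $W=sK+s^*$ and $\Omega^c_{\G,R}(\theta)=0$. By Proposition~\ref{pro:comp}(ii), the better of these choices gives \eqref{eq:goal}.

In case (i), take $R=R_*=\{j:\cI_j^{2/3}>T_j\}$, so that
\[
\cC^*=\ell(s)+\sum_{j\in R}T_j+\sum_{j\notin R}\cI_j^{2/3}.
\]
Suppose first that $q>2/3$, and take $\theta=\theta^*$. We have $T/K\le T^{1-\eta}$ and $(1-\eta)(3q-2)/(2-q)=\eta$. Therefore
\begin{align*}
v_j^{2/(2-q)}&=T_j(T_j/K)^{(3q-2)/(2-q)}\le T^\eta T_j&&(j\in R),\\
\mu_j\cI_j^q&=\cI_j^{2/3}(\cI_j^{2/3}/K)^{(3q-2)/2}\le T^\eta\cI_j^{2/3}&&(j\notin R).
\end{align*}
With $\Gamma\le\phi W$, these inequalities prove \eqref{eq:goal}.

Now suppose $q\le2/3$. Then $W=sK+\sum_{j\in R}T_j\le2\cC^*$. Put $h_j=T_j^{3\eta/4}$, so that $\mu_j=h_j^{2-q}$. If $j\notin R$ and $\cI_j\ge h_j$, then
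\[
\mu_j\cI_j^q\le h_j^{4/3}\cI_j^{2/3}\le T^\eta\cI_j^{2/3}.
\]
We modify only the groups $j\notin R$ with $0<\cI_j<h_j$. Let $\theta_j^\perp$ be the part of $\theta_j^*$ orthogonal to constants; by \eqref{eq:cos}, $\|\theta_j^\perp\|\le\cI_j$. Independently for each such group, replace $\theta_j^\perp$ by $\theta_j^\perp/p_j$ with probability $p_j=\cI_j/h_j$, and by zero otherwise. The resulting vector $\theta$ has mean $\theta^*$. A modified group contributes at most $\cI_j^2/p_j=\cI_jh_j$ to $\mathbb E\|A(\theta-\theta^*)\|^2$. It contributes $p_j\mu_jh_j^q=\cI_jh_j$ to $\mathbb E\,\Omega^c_{\G,R}(\theta)$. Since $\cI_jh_j\le h_j^{4/3}\cI_j^{2/3}$,
\[
\mathbb E\big[\|A(\theta-\theta^*)\|^2+\Omega^c_{\G,R}(\theta)\big]\le2T^\eta\sum_{j\notin R}\cI_j^{2/3}.
\]
Some realization therefore satisfies \eqref{eq:goal}, and its choice does not involve $z$.

\emph{Step 2: a good candidate.} Let $\theta^\circ=\hat\beta^{(K)}/\tau$ and $m=|\gs(\theta^\circ)|$. Apply Theorem~\ref{thm:oracle} with $S=\G$ and the above $\theta$ and $R$. On an event of probability at least $1-3e^{-x}$, contained in $\mathscr A$,
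\[
\|A(\theta^\circ-\theta^*)\|^2+\Omega(\theta^\circ-\theta)+Km\lesssim\cM.
\]
Maximizing over $m>0$ shows that $\ell(m)-Km\le Je^{-K}$. Also $\min\{T_j,t^{2/3}\}\le K+\mu_jt^q$ for all $t\ge0$. For $q\le2/3$ this follows from \eqref{eq:interp}; for $q>2/3$, distinguish $t^{2/3}\le K$ from $t^{2/3}>K$. Consequently
\[
\cC(\theta^\circ)\le2Km+Je^{-K}+\sum_{j\in R}T_j+\Omega^c_{\G,R}(\theta)+\Omega(\theta^\circ-\theta)\lesssim\cM.
\]

\emph{Step 3: selection.} Intersect with the event of Lemma~\ref{lem:uniform}. For $\vartheta\in\R^p$ put $Q(\vartheta)=\|Y-A\vartheta\|^2$ and $L(\vartheta)=\|A(\vartheta-\theta^*)\|^2$. That lemma gives
\begin{equation}\label{eq:Q}
\big|Q(\vartheta)-\|z\|^2-L(\vartheta)\big|\le\tfrac14L(\vartheta)+750\big(\cC(\vartheta)+\cM\big)\qquad\text{for all }\vartheta.
\end{equation}
Define $t_0\ge0$ by $nt_0^2=Q(\theta^\circ)+4B\cC(\theta^\circ)$. Step 2 and \eqref{eq:Q} give $|nt_0^2-\|z\|^2|\lesssim\cM$. So $t_0\in[1/2,2]$ for small $c$, and \eqref{eq:complexity} shows that
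\[
\tfrac14\cC(\vartheta)\le t_0^2\,\cC(\vartheta/t_0)\le4\cC(\vartheta).
\]
The upper bound gives $\mathrm{IC}(\hat\beta^{(K)})\le\sigma t_0$, and hence $\mathrm{IC}(\tilde\beta)\le\sigma t_0$. The expression in the definition of $\mathrm{IC}$ is continuous and nonincreasing in $t$. So $\tilde\beta$ satisfies the defining inequality at $t=\sigma t_0$. With $\tilde\theta=\tilde\beta/\tau$, the lower bound now gives
\[
Q(\tilde\theta)+\tfrac B4\cC(\tilde\theta)\le nt_0^2\le\|z\|^2+C\cM.
\]
Since $B/4=1500$, \eqref{eq:Q} yields $\frac34L(\tilde\theta)+750\,\cC(\tilde\theta)\lesssim\cM$. This is \eqref{eq:adapt}. Finally, \eqref{eq:Q} gives $Q(\tilde\theta)\ge\|z\|^2-C\cM>0$ for small $c$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:minimax}}]
We use an Assouad-type argument. The cosine vectors of all groups form an orthonormal basis of $\R^p$. Take disjoint nonempty subsets $E_i$ of this basis. Put $N_i=2|E_i|$ and $F_i=\{\pm h_i\be:\be\in E_i\}$, where $0<h_i^2\le\log(1+N_i/16)$. Let $\theta^*$ be a sum of independent uniform elements of the sets $F_i$, and put $V=\sum_ih_i^2$.

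Condition on all summands but the $i$-th. For $f\in F_i$, let $L_f$ be the likelihood ratio relative to the law in which that summand is zero. Under this law, $L_f$ has mean $1$ and variance $e^{\|Af\|^2}-1\le N_i/16$. Any rule therefore identifies the summand with probability at most
\[
\frac1{N_i}\mathbb E\max_fL_f\le\frac1{N_i}\Big(1+\Big(\sum_f\operatorname{Var}L_f\Big)^{1/2}\Big)\le\frac1{N_i}+\frac14\le\frac34.
\]
Given an estimator $\bar\theta$, let $\check\theta$ be a nearest point of $\sum_iF_i$ in the seminorm $\|A\cdot\|$. Distinct points of $F_i$ have squared distance between $2h_i^2$ and $4h_i^2$. So $\|\check\theta-\theta^*\|^2$ is at most $4V$ and has mean at least $V/2$. It is therefore at least $V/4$ with probability at least $1/16$. If all points of the family have at most $s$ nonzero groups, then on this event
\[
\|A(\bar\theta-\theta^*)\|^2\ge\tfrac14\|A(\check\theta-\theta^*)\|^2\ge\frac{\kappa^2V}{16\zeta}.
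\]

We apply this to two families in $\Theta(r)/\tau$. For the first, take $s$ disjoint bins of $\lfloor J/s\rfloor$ groups. Let $E_i$ consist of the constant vectors $\be_0$ of the groups in bin $i$, and let $h_i^2=\log(1+\lfloor J/s\rfloor/8)$. Then $V\gtrsim\ell(s)$.

For the second, put $k_i=\min\{T-1,\lfloor(Tr_i/\tau)^{2/3}\rfloor\}$. In group $i\le s$, use the singletons $\{\be_1\},\dots,\{\be_{k_i}\}$ with amplitude $1/\pi$. This is allowed because $\pi^{-2}<\log(9/8)$. By \eqref{eq:cos}, $\cI(\theta_i^*)\le k_i^{3/2}\le Tr_i/\tau$. Here $V=\pi^{-2}\sum_ik_i$.

Since $\cC_r\le2\ell(s)+\sum_ik_i$, one of the two families has $V\gtrsim\cC_r$, with an absolute constant.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:q}}]
Here $\zeta=1$ and $A^\top A=I_p$. Put $\xi=A^\top z\sim\mathcal N(0,I_p)$ and $Z=\theta^*+\xi$. Then
\[
\|Y-A\theta\|^2=\|Z-\theta\|^2+\|z-A\xi\|^2,
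\]
and the last term is almost surely positive because $n>p$. Let $\hat\beta=\tau\hat\theta$ be any global minimizer of \eqref{eq:nsr}, for any tuning. By the second inequality in \eqref{eq:tangent}, it also minimizes a criterion with squared loss, which separates over groups. So there are $b_1,b_2\ge0$, common to all groups, such that
\begin{equation}\label{eq:sep}
\hat\theta_j\in\arg\min_w\big\{\|Z_j-w\|^2+P(w)\big\},\qquad P(w)=b_1\|w\|^q+b_2\cI(w)^q.
\end{equation}
We use only \eqref{eq:sep}, on events that do not involve $b_1$ or $b_2$. By \eqref{eq:lm}, a $\chi^2_d$ variable lies in $[d/4,4d]$ with probability at least $1-2e^{-d/8}$. Write $\eta=\eta(q)>0$, and let $\epsilon\in(0,1/4]$ be a small constant depending only on $q$.

\emph{Case $q<2/3$.} Let $\theta_1^*=h\be_1$, with all other groups zero, where
\[
h^2=\epsilon T^{3\eta/2}=\epsilon T^{(2-3q)/(2-q)}\le\epsilon T.
\]
Then $\cC^*\le\log(eT)+(\pi h)^{2/3}\lesssim T^{\eta/2}$. It therefore suffices to show that $\|\hat\theta-\theta^*\|>h/2$ on the event $\sqrt T/2\le\|\xi_1\|\le2\sqrt T$.

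Suppose not. Then $h/2\le\|\hat\theta_1\|\le3h/2$, and $\cI(\hat\theta_1)\ge h$ by \eqref{eq:cos}. Lemma~\ref{lem:ray} gives $(1-q)(b_1+b_2)(h/2)^q\le9h^2/4$, so
\[
b_1+b_2\le\frac{9h^{2-q}}{2(1-q)}.
\]
We have $\|Z_1\|\le3\sqrt T$ and $\cI(Z_1)\le6T^{3/2}$. Comparison with $w=Z_1$ in \eqref{eq:sep} gives
\[
\|Z_1-\hat\theta_1\|^2\le P(Z_1)\le6(b_1+b_2)T^{3q/2}\le\frac{27}{1-q}\,\epsilon^{1-q/2}\,T.
\]
But $\|Z_1-\hat\theta_1\|\ge\|\xi_1\|-h/2\ge\sqrt T/4$. For small $\epsilon$ this is a contradiction.

\emph{Case $2/3<q\le1$.} Take one rough group and $T-1$ constant groups:
\[
\theta_1^*=h\be_{T-1},\qquad\theta_j^*=40h\be_0\quad(2\le j\le T),\qquad h^2=\epsilon T^{1+\eta}.
\]
Then $\cC^*\le2T$, so it again suffices to show that $\|\hat\theta-\theta^*\|>h/2$. Let $k=\lceil T^\eta\rceil$, and let $\Pi$ project onto the span of $\be_1,\dots,\be_k$. Take $T$ so large that $2\le k\le T-1$ and $2\sqrt T\le h/2$. With probability at least $1-4e^{-T/8}$,
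\begin{equation}\label{eq:event}
\|\xi_1\|\le2\sqrt T,\qquad\sum_{j\ge2}\|\Pi\xi_j\|^2\ge(T-1)k/4.
\end{equation}
Suppose that \eqref{eq:event} holds and that $\|\hat\theta-\theta^*\|\le h/2$.

The rough group limits the tuning. Indeed, $\|Z_1-\hat\theta_1\|\le h$ and $\|\hat\theta_1\|\le3h/2$, so the identity in Lemma~\ref{lem:ray} gives $P(\hat\theta_1)\le3h^2/q\le9h^2/2$. On the other hand, $\|\hat\theta_1\|\ge h/2$ and $\cI(\hat\theta_1)\ge(T-1)h\ge Th/2$. Hence
\[
b_1\le9h^{2-q},\qquad b_2\le9h^{2-q}T^{-q}.
\]
Since $k/T\le2T^{-(2-q)/(2q)}$, we have, with an absolute constant $C$,
\begin{equation}\label{eq:b2}
\big(2b_2(\pi k)^q\big)^{2/(2-q)}\le Ch^2/T\le C\epsilon k.
\end{equation}

Now fix $j\ge2$ and put $w=\Pi(Z_j-\hat\theta_j)=\Pi\xi_j-\Pi\hat\theta_j$. Replacing $\hat\theta_j$ by $\hat\theta_j+w$ reduces the squared loss by $\|w\|^2$. We bound the increase in each penalty.

First, $\|\hat\theta_j+w\|^2\le\|\hat\theta_j\|^2+\|\Pi\xi_j\|^2$ and $\|\hat\theta_j\|\ge39h$. By concavity of $t\mapsto t^{q/2}$, the first penalty increases by at most
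\[
\tfrac q2\,b_1\|\hat\theta_j\|^{q-2}\|\Pi\xi_j\|^2\le\tfrac92\,39^{q-2}\|\Pi\xi_j\|^2\le\tfrac18\|\Pi\xi_j\|^2.
\]
The second penalty increases by at most $b_2\cI(w)^q\le b_2(\pi k)^q\|w\|^q$. So \eqref{eq:sep} gives
\[
\|w\|^2\le\tfrac18\|\Pi\xi_j\|^2+b_2(\pi k)^q\|w\|^q.
\]
One of the two terms on the right is at least $\|w\|^2/2$. With \eqref{eq:b2}, this implies $\|w\|^2\le\frac14\|\Pi\xi_j\|^2+C\epsilon k$. Since $\Pi\theta_j^*=0$,
\[
\|\hat\theta_j-\theta_j^*\|^2\ge\|\Pi\xi_j-w\|^2\ge\tfrac12\|\Pi\xi_j\|^2-\|w\|^2\ge\tfrac14\|\Pi\xi_j\|^2-C\epsilon k.
\]
Summing over $j\ge2$ and using \eqref{eq:event}, we obtain
\[
\frac{\epsilon Tk}{4}\ge\frac{h^2}{4}\ge(T-1)k\Big(\frac1{16}-C\epsilon\Big).
\]
This is impossible for small $\epsilon$.
\end{proof}

\end{document}
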